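\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\overline{x}}
\newcommand{\tb}{\overline{t}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\crit}{{\rm crit}}

\title{H\"older subregularity of subdifferential mappings and convergence of descent methods without the KL property}
\author{Claude}
\date{Autonomous unpublished manuscript}

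\begin{document}
\maketitle

\begin{abstract}
For $f=g+h$, with $g$ of class $C^s$ and $h$ convex and semialgebraic, we determine when H\"older subregularity of order $q$ of $\partial f$ relative to the critical set is by itself enough for descent methods to converge. If $q>1/2$ and $s>(3q-1)/(2q-1)$, subregularity at one cluster point gives finite length and the rates of the KL exponent $1/(2q)$, with no separation of stationary values. The result also covers a large class of nonconvex $h$. The threshold is independent of the dimension, and it is sharp for every $q\in(1/2,1)$: below it, bounded gradient sequences fail to converge from an open set of initial points. For $q=1/2$ this happens with $g\in C^\infty$. When $h=0$, the critical order for $C^\infty$ functions is exactly $1/3$. The convergence theorem applies to functions for which both the separation of stationary values and the KL property are false.
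\end{abstract}

\section{Introduction}

The subdifferential of a function $f$ is $q$-subregular at a critical point if, near this point, the distance from $x$ to the critical set is at most a multiple of $\dist(0,\partial f(x))^q$. For $q=1$ this is a local form of the error bound of Luo and Tseng \cite{Luo93}, and orders $q<1$ describe degenerate problems. The inequality does not involve the values of $f$. For nonconvex $f$, the analysis of first-order methods has therefore combined it with a second hypothesis, the separation of stationary values (see, e.g., \cite{Luo93,Wang18,Wu26}).

The two hypotheses together yield the Kurdyka-{\L}ojasiewicz (KL) property, and with it the convergence theory of \cite{Attouch09,Attouch13}. Li and Pong \cite{LiPong18} derived the KL exponent $1/2$ from the Luo-Tseng error bound. Pan and Liu \cite{PanLiu18} derived it from subregularity and a one-sided separation condition for uniformly prox-regular functions. Liu et al.\ \cite[Proposition 2.2]{Liu22} obtained the exponent $1/(2q)$ from $q$-subregularity and the same condition, which is informative for $q>1/2$. They also observed that one-sided separation is necessary for the KL property. Convergence without the KL property is known for some Newton-type methods, under error bounds relative to a smaller set of stationary points or of order larger than one \cite{Li24,Liu22}. This leaves open what a H\"older error bound relative to the critical set implies on its own.

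We answer this question for structured functions $f=g+h$, where $g$ is an arbitrary $C^s$ function and $h$ is definable and satisfies a prox-regularity condition. Put
\begin{equation}\label{threshold}
 s_\beta(q):=2+\frac{1-q}{\beta q-1},\qquad\text{so that}\qquad
 s_2(q)=\frac{3q-1}{2q-1},\quad s_3(q)=\frac{5q-1}{3q-1}.
\end{equation}
In Section \ref{sec3.1} we show that if $1/2<q\le1$ and $s>s_2(q)$, then a descent sequence with a $q$-subregular cluster point converges, with the length bound and the rate of the KL exponent $1/(2q)$. If $h=0$, the same holds with exponent $1/(3q)$ for $1/3<q\le1/2$ and $s>s_3(q)$. In this second range the results quoted above give nothing even under separation.

In Section \ref{sec3.2} we show that $s_2(q)$ cannot be lowered for any $q\in(1/2,1)$, and that convergence fails at the orders $1/2$ and $1/3$, respectively, even for $C^\infty$ functions $g$. Section \ref{sec4} shows that the rates are attained. It also gives functions with $g\in C^\infty$ that satisfy our hypotheses and violate both separation and the KL property. So the theorem cannot be obtained by verifying either of these properties.

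The proof rests on a Sard-type estimate: under subregularity, the critical values over a small ball lie in a bounded number of very short intervals. Two of its ideas are borrowed. Replacing a smooth function by Taylor polynomials, in order to use uniform bounds from tame geometry, is Yomdin's method \cite{Yomdin83}. Passing from a bounded number of bad radii to a bounded number of components adapts Gromov's compression argument for Betti numbers \cite{Gromov81}. The counterexamples are built on a variant of the classical spiral functions of \cite{Absil05,Palis82}.

\section{Notations and preliminaries}

We write $\B(x,r)$ for the closed Euclidean ball, $\partial f$ for the limiting subdifferential \cite{RW98}, and $\crit f:=(\partial f)^{-1}(0)$. A function is of class $C^s$ if its derivatives of order $\lceil s\rceil-1$ exist and are locally H\"older with exponent $s-\lceil s\rceil+1$. For an integer $s$, this includes all $s$ times continuously differentiable functions. The notation $A\lesssim B$ means $A\le cB$ with a constant $c$ independent of the points, radii and sequences under discussion.

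\subsection{H\"older subregularity and KL property}

\begin{definition}
Let $q\in(0,1]$. The mapping $\partial f$ is $q$-subregular at $\xb\in\crit f$ if there is $\kappa>0$ such that $\dist(x,\crit f)\le\kappa\,\dist(0,\partial f(x))^q$ for all $x$ near $\xb$.
\end{definition}

The KL property at $\xb$ \cite{Attouch13,Kurdyka98} asks that $\phi'(f(x)-f(\xb))\,\dist(0,\partial f(x))\ge1$ for all $x$ near $\xb$ with $f(x)$ slightly above $f(\xb)$. Here $\phi$ is a concave desingularizing function, and the exponent is $\theta$ if $\phi(t)=ct^{1-\theta}$. For continuous $f$, the KL property clearly forces the separation condition of \cite{PanLiu18}:
\begin{equation}\label{separation}
 f(z)\le f(\xb)\quad\text{for all }z\in\crit f\text{ near }\xb.
\end{equation}

\subsection{Descent sequences}

\begin{definition}
Fix $\mu,\nu>0$. A finite or infinite sequence $\{x^k\}\subseteq{\rm dom}f$ is a descent sequence if for each $k\ge1$, with $d_k:=\|x^k-x^{k-1}\|$, there is $v^k\in\partial f(x^k)$ such that
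\begin{equation}\label{descent}
 f(x^k)+\mu d_k^2\le f(x^{k-1})\quad\text{and}\quad\|v^k\|\le\nu d_k.
\end{equation}
\end{definition}

These are the sufficient decrease and relative error conditions of \cite{Attouch13}. With the usual step sizes they hold for the gradient, proximal point and proximal gradient methods.

\subsection{Definable and prox-regular functions}

``Definable'' refers to a fixed o-minimal structure on the real field, and the reader may take it to mean ``semialgebraic''. We use three standard facts \cite[Chapters 1, 3 and 6]{Dries98}.
\begin{itemize}
\item[(D1)] A set described by a first-order formula in definable sets is definable. In particular, the graph of $\partial h$ is definable if $h$ is.
\item[(D2)] The members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components.
\item[(D3)] A definable family of nonempty sets has a definable selection.
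\end{itemize}

\begin{assumption}\label{assump}
The function $f=g+h$ on $\R^n$ and the point $\xb\in\crit f$ satisfy:
\begin{itemize}
\item[(i)] $g$ is of class $C^s$ around $\xb$ with $s>2$, and $h$ is proper, lsc and definable;
\item[(ii)] there are $\varepsilon_0,\rho>0$ such that for all $x,y\in\B(\xb,\varepsilon_0)$ and $v\in\partial f(x)\cap\B(0,\varepsilon_0)$,
\[
 f(y)\ge f(x)+\langle v,y-x\rangle-\frac{\rho}{2}\|y-x\|^2.
\]
\end{itemize}
\end{assumption}

Part (ii) holds if $h$ is prox-regular and subdifferentially continuous at $\xb$ for $-\nabla g(\xb)$, and in particular if $h$ is convex, semiconvex or primal-lower-nice. Thus $h$ may be a polyhedral function, the nuclear norm, the SCAD or MCP penalty, or the indicator of the positive semidefinite cone. The function $g$ need not be definable.

\section{H\"older subregularity and convergence}

\subsection{The case that $g$ is above the threshold}\label{sec3.1}

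Throughout this part, Assumption \ref{assump} holds, $\partial f$ is $q$-subregular at $\xb$, and
\begin{equation}\label{cases}
 s>s_\beta(q),\quad\text{where either}\quad
 \big[\,\beta=2,\ \tfrac12<q\le1\,\big]\quad\text{or}\quad
 \big[\,\beta=3,\ \tfrac13<q\le\tfrac12,\ h=0\,\big].
\end{equation}
In both cases $1<\beta q\le1+q$ and $s>\beta$. Write $Z:=\crit f$ and $\theta:=1/(\beta q)\in[1/2,1)$. By lowering $s$ we may take it rational. By \eqref{cases}, we can fix a rational $\gamma$ with
\begin{equation}\label{gamma}
 \gamma>\frac{q}{\beta q-1}\ge1\quad\text{and}\quad q(s-2+\gamma)>\gamma.
\end{equation}
The first inequality is the same as $\beta\gamma(1-\theta)>1$.

\begin{lemma}\label{twopoint}
There are $\varepsilon\in(0,1)$ and $M,\kappa\ge1$ with the following properties. For all $x\in\B(\xb,2\varepsilon)$ and $v\in\partial f(x)\cap\B(0,\varepsilon)$,
\begin{equation}\label{two1}
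 |f(x)-f(z)|\le\|v\|\|x-z\|+M\|x-z\|^\beta\quad\forall z\in Z\cap\B(\xb,2\varepsilon).
\end{equation}
Moreover, there is $z\in Z$ such that
\begin{equation}\label{two2}
 \|x-z\|\le\kappa\|v\|^q\quad\text{and}\quad|f(x)-f(z)|\lesssim\|v\|^{\beta q}.
\end{equation}
\end{lemma}
\begin{proof}
For $\beta=2$, apply Assumption \ref{assump}(ii) at $(x,v)$ and at $(z,0)$, as in \cite{PanLiu18}. For $\beta=3$, $f$ is three times continuously differentiable. The trapezoidal rule for $t\mapsto\langle\nabla f(z+t(x-z)),x-z\rangle$ on $[0,1]$ gives
\[
 f(x)-f(z)=\tfrac12\langle\nabla f(x),x-z\rangle+O(\|x-z\|^3).
\]
This proves \eqref{two1} on a fixed ball. After doubling the subregularity constant, there is $z\in Z$ with $\|x-z\|\le\kappa\|v\|^q$ (take $z=x$ if $v=0$). For small $\varepsilon$ this point lies in the fixed ball, and \eqref{two2} follows since $\beta q\le1+q$.
\end{proof}

The next lemma says that, except at a bounded number of scales, one can move within $Z$ toward any given center by very short jumps.

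\begin{lemma}\label{scales}
There are $\tb\in(0,\varepsilon]$ and $N\in\mathbb{N}$ with the following property. For each $c\in\B(\xb,\varepsilon)$ there is a union $T_c$ of $N$ intervals of the form $[l,2l]$, $l>0$, such that whenever $z\in Z$ and $t:=\|z-c\|\in(0,\tb\,]\setminus T_c$, some $z'\in Z$ satisfies
\begin{equation}\label{move}
 \|z'-z\|\le2t^\gamma\quad\text{and}\quad\|z'-c\|\le t-t^\gamma/2.
\end{equation}
\end{lemma}
\begin{proof}
Let $P_c$ be the Taylor polynomial of $g$ at $c$ of degree $\lceil s\rceil-1$, and let $e:=\nabla g-\nabla P_c$. After shrinking $\varepsilon$ and enlarging $M$, independently of $c$,
\[
 \|e(x)\|\le M\|x-c\|^{s-1},\qquad\|De(x)\|\le M\|x-c\|^{s-2}\qquad\forall x\in\B(c,\varepsilon).
\]
For any polynomial $P$ of degree at most $\lceil s\rceil-1$, any $c\in\R^n$ and any $t>0$, define
\[
 S_t^{P,c}:=\Big\{\Big(\frac{x-c}{t},\frac{v}{t^{s-1}}\Big)\ \Big|\ \|x-c\|=t,\ v\in\nabla P(x)+\partial h(x),\ \|v\|\le Mt^{s-1}\Big\}.
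\]
By (D1), this is a uniformly bounded definable family, with $c$, $t$ and the coefficients of $P$ as parameters. Let $T_c$ be the union of the $N$ intervals that Lemma \ref{radii} of the Appendix provides for the parameter $(P_c,c)$. Take $\tb$ with $\tb^{\,\gamma-1}\le1/2$.

Fix $z$ and $t$ as in the statement and put $\tau:=t^\gamma$. Since $0\in\nabla g(z)+\partial h(z)$, the point $u=(u_1,u_2):=(t^{-1}(z-c),-t^{1-s}e(z))$ lies in $S_t^{P_c,c}$. As $t\notin T_c$, there is $u'\in S_{t-\tau}^{P_c,c}$ with $\|u'-u\|\le\tau/(2t)$. Set $x':=c+(t-\tau)u_1'$ and $v':=(t-\tau)^{s-1}u_2'$. Then
\[
 \|x'-c\|=t-\tau,\qquad\|x'-z\|\le\tfrac32\tau,\qquad
 \|v'+e(z)\|\le\big(\tfrac12+M(s-1)\big)t^{s-2}\tau.
\]
Also $\|e(x')-e(z)\|\le\frac32Mt^{s-2}\tau$. Hence $v'+e(x')$, which belongs to $\partial f(x')$, has norm $O(t^{s-2+\gamma})$. By \eqref{two2}, there is $z'\in Z$ with $\|z'-x'\|\lesssim t^{q(s-2+\gamma)}$. By \eqref{gamma}, $\|z'-x'\|\le\tau/2$ once $\tb$ is small, and \eqref{move} follows.
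\end{proof}

A \emph{chain} is a finite sequence in $Z$. Its \emph{links} are the distances between consecutive points, and its \emph{length} is their sum. The jump in \eqref{move} is at most four times the decrease in the distance to $c$. Repeating it gives:
\begin{itemize}
\item[$(*)$] If $0<t'\le t\le\tb$ and $T_c\cap[t',t]=\emptyset$, then each point of $Z\cap\B(c,t)$ is joined to a point of $\B(c,t')$ by a chain of length at most $4t$ with links at most $2t^\gamma$.
\end{itemize}
An \emph{$r$-chain} is a chain of length at most $65r$ with links at most $2(4r)^\gamma$. A ball $\B(x,r)$ is \emph{admissible} if $\|x-\xb\|+132r\le\tb$. If an $r$-chain starts in an admissible ball of radius $r$, then every ball of radius at most $r/2$ centered at one of its points is admissible.

\begin{lemma}\label{clusters}
There is $N_1\in\mathbb{N}$ such that, among any $N_1+1$ points of $Z$ in an admissible ball of radius $r$, two are joined by an $r$-chain.
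\end{lemma}
\begin{proof}
Choose an integer $Q=Q(n)$ such that any set of diameter $d$ in $\R^n$ is covered by $Q$ sets of diameter at most $d/32$. Put $N_1:=Q^N$. Starting from the given points, we construct indexed families $\mathcal F_0,\mathcal F_1,\ldots$ in $Z$, with repetitions allowed, and denote their diameters by $D_i$. We stop when $D_i\le r^\gamma$. Otherwise we proceed as follows.
\begin{itemize}
\item Suppose the members of $\mathcal F_i$ can be moved, along chains of length at most $8D_i$ with links at most $2(4r)^\gamma$, to a family of diameter at most $D_i/2$. Then let $\mathcal F_{i+1}$ be such a family.
\item If they cannot, call $i$ \emph{locked}. Let $\mathcal F_{i+1}$ be a subfamily of diameter at most $D_i/32$ with at least $|\mathcal F_i|/Q$ members.
\end{itemize}
Since $D_0\le2r$ and $D_{i+1}\le D_i/2$, the process stops, and each surviving member has traveled at most $32r$. Let $c$ be a member of the last family.

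Let $i$ be locked. The member of $\mathcal F_i$ that ends at $c$ travels at most $16D_{i+1}\le D_i/2$ after stage $i$. So $\mathcal F_i\subseteq\B(c,2D_i)$. If $T_c$ missed $[D_i/4,2D_i]$, then $(*)$ would move $\mathcal F_i$ into $\B(c,D_i/4)$, and $i$ would not be locked. Thus $T_c$ meets this interval.

For locked $i<j$ we have $2D_j\le D_i/16$, so no interval $[l,2l]$ meets both $[D_i/4,2D_i]$ and $[D_j/4,2D_j]$. Hence at most $N$ stages are locked, and the last family has at least two members. Their two chains, connected by a link of size at most $r^\gamma$, form the required $r$-chain.
\end{proof}

We now obtain the Sard-type estimate, together with a KL inequality that holds up to a remainder of high order.

\begin{proposition}\label{sard}
The following results hold.
\begin{itemize}
\item[(i)] For every admissible ball $B$ of radius $r$, the set $f(Z\cap B)$ is covered by $N_1$ intervals of length $O(r^{\beta\gamma})$, uniformly in $B$.
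\item[(ii)] For all $x$ near $\xb$ and all small $v\in\partial f(x)$,
\begin{equation}\label{flatKL}
 |f(x)-f(\xb)|\lesssim\|v\|^{1/\theta}+\|x-\xb\|^{\beta\gamma}.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Let $\omega(r)$ be the supremum of the oscillation of $f$ over $r$-chains that start in an admissible ball of radius $r$. By \eqref{two1}, $\omega(r)/r^2$ is bounded. Take a maximal subset of $Z\cap B$ in which no two points are joined by an $r$-chain. By Lemma \ref{clusters} it has at most $N_1$ points. So $f(Z\cap B)$ is covered by $N_1$ intervals of length $2\omega(r)$, and for (i) it suffices to show $\omega(r)\lesssim r^{\beta\gamma}$.

Consider an $r$-chain starting in $B$, and let $K\ge2$. Follow the chain and open a new ball of radius $r/K$ at the first point outside the current one. This covers the chain by at most $65K+1$ admissible balls. Its values therefore lie in at most $N_1(65K+1)$ intervals of length $2\omega(r/K)$. By \eqref{two1}, consecutive values differ by at most $J:=2^\beta M(4r)^{\beta\gamma}$. So these intervals, each extended to the right by $J$, cover the segment between the smallest and the largest value. Thus
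\[
 \omega(r)\le c_1K\big(\omega(r/K)+r^{\beta\gamma}\big)
\]
with $c_1\ge1$ independent of $r$ and $K$. The choice $K=2c_1$ gives
\[
 \frac{\omega(r)}{r^2}\le\frac12\,\frac{\omega(r/K)}{(r/K)^2}+\frac{K^2}{2}r^{\beta\gamma-2}.
\]
We iterate this inequality. Since $\omega(r)/r^2$ is bounded and $\beta\gamma>2$, we get $\omega(r)\le K^2r^{\beta\gamma}$.

For (ii), note that $\min T_{\xb}>0$. If $z\in Z$ and $t:=\|z-\xb\|>0$ is small, then $(*)$ joins $z$ to a point of $\B(\xb,t^\gamma)$. Appending $\xb$ gives a $t$-chain, so $|f(z)-f(\xb)|\le\omega(t)\le K^2\|z-\xb\|^{\beta\gamma}$. Applying this to the point $z$ in \eqref{two2} yields \eqref{flatKL}.
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumption \ref{assump} and \eqref{cases} hold, and that $\partial f$ is $q$-subregular at $\xb$. Let $\theta=1/(\beta q)$.
\begin{itemize}
\item[(i)] There are $\varepsilon_1,c_2>0$ such that every descent sequence $x^0,\ldots,x^l$ in $\B(\xb,\varepsilon_1)$ with $f(x^0)-f(x^l)\le\varepsilon_1$ satisfies
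\[
 \sum_{k=1}^l\|x^k-x^{k-1}\|\le c_2\big(f(x^0)-f(x^l)\big)^{1-\theta}.
\]
\item[(ii)] Every descent sequence with cluster point $\xb$ has finite length and converges to $\xb$. The convergence is R-linear if $q=1$. If $q<1$, then
\[
 f(x^k)-f(\xb)=O\big(k^{-\frac{1}{2\theta-1}}\big)\quad\text{and}\quad
 \|x^k-\xb\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(i)} Take $\varepsilon_1\le\tb/2$. Write $L:=\sum_kd_k$ and $\Delta:=f(x^0)-f(x^l)$. If $\Delta=0$ then $L=0$, so assume $\Delta>0$. For small $\eta>0$ set
\[
 I_\eta:=\{k\mid\eta/2<d_k\le\eta\}\quad\text{and}\quad r:=\eta^{q/\gamma}.
\]
The sequence is covered by at most $L/r+1$ balls of radius $r$ centered at iterates. For small $\eta$ the doubled balls are admissible. For $k\in I_\eta$, \eqref{two2} gives $z^k\in Z$ with
\[
 \|z^k-x^k\|\le\kappa(\nu\eta)^q\le r\quad\text{and}\quad|f(x^k)-f(z^k)|\lesssim\eta^{\beta q},
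\]
where we used $\gamma>1$. Since $r^{\beta\gamma}=\eta^{\beta q}$, Proposition \ref{sard}(i) places the values $f(x^k)$, $k\in I_\eta$, in at most $N_1(L/r+1)$ intervals of length $O(\eta^{\beta q})$. By \eqref{descent}, any two of these values differ by at least $\mu\eta^2/4$. As $\beta q\le2$, each interval contains $O(\eta^{\beta q-2})$ of them. Therefore
\[
 \sum_{k\in I_\eta}d_k\lesssim L\,\eta^{\beta q-1-q/\gamma}+\eta^{\beta q-1}.
\]
Both exponents are positive by \eqref{gamma}. We sum over $\eta,\eta/2,\eta/4,\ldots$ and obtain $\eta_0,c_3>0$, independent of the sequence, such that
\[
 \sum_{d_k\le\eta}d_k\le\frac L2+c_3\eta^{\beta q-1}\qquad\forall\eta\in(0,\eta_0].
\]
By \eqref{descent}, the remaining steps have total length at most $\Delta/(\mu\eta)$. Hence
\[
 L\le2c_3\eta^{\beta q-1}+\frac{2\Delta}{\mu\eta}.
\]
Shrink $\varepsilon_1$ so that $\varepsilon_1^\theta\le\eta_0$, and take $\eta=\Delta^\theta$.

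\medskip\noindent
{\bf(ii)} By lower semicontinuity, the nonincreasing sequence $\Delta_k:=f(x^k)-f(\xb)$ is nonnegative. So $d_k\to0$ and $v^k\to0$. Applying \eqref{two1} with $z=\xb$ along a subsequence converging to $\xb$ gives $\Delta_k\to0$. Choose $k_0$ such that $\Delta_{k_0}\le\varepsilon_1$ and
\[
 \|x^{k_0}-\xb\|+c_2\Delta_{k_0}^{1-\theta}+\sup_{k>k_0}d_k\le\varepsilon_1.
\]
By (i) and induction, $x^k\in\B(\xb,\varepsilon_1)$ for all $k\ge k_0$. Then (i) shows that the length is finite, that $x^k\to\xb$, and that $\|x^k-\xb\|\le c_2\Delta_k^{1-\theta}$ for $k\ge k_0$.

Now \eqref{flatKL} gives $\Delta_k\lesssim d_k^{1/\theta}+\Delta_k^{\beta\gamma(1-\theta)}$. Since $\beta\gamma(1-\theta)>1$, the last term is absorbed by the left side for large $k$. Hence
\[
 \Delta_k^{2\theta}\lesssim d_k^2\lesssim\Delta_{k-1}-\Delta_k.
\]
We conclude as in \cite{Attouch09}. If $\theta=1/2$, then $\Delta_k$ decays geometrically. If $\theta>1/2$ and all $\Delta_k$ are positive, then $\Delta_k^{1-2\theta}-\Delta_{k-1}^{1-2\theta}$ is eventually bounded below by a positive constant. This follows from the last display when $\Delta_{k-1}\le2\Delta_k$, and is immediate otherwise. The stated rates follow.
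\end{proof}

\begin{corollary}
Let $g$ be of class $C^s$ on $\R^n$, let $h$ be proper, lsc, convex and definable, and let $1/2<q\le1$ and $s>s_2(q)$. Suppose that each critical point has a neighborhood on which
\[
 \dist(x,\crit f)\lesssim\|{\rm prox}_h(x-\nabla g(x))-x\|^q\qquad(x\in{\rm dom}\,h).
\]
Then every bounded descent sequence converges, at the rates of Theorem \ref{main} with $\theta=1/(2q)$.
\end{corollary}
\begin{proof}
Since ${\rm prox}_h$ is nonexpansive, the residual is at most $\dist(0,\partial f(x))$. So $\partial f$ is $q$-subregular at every critical point. Along a bounded descent sequence $f$ is bounded below, whence $v^k\to0$. Its cluster points are critical because the graph of $\partial h$ is closed. Now apply Theorem \ref{main}.
\end{proof}

\begin{remark}
If \eqref{separation} does hold, then \eqref{two2} gives the KL property of exponent $\theta$. For $\beta=2$ this is the exponent of \cite{Liu22}. For $\beta=3$ it shows that a three times continuously differentiable function satisfying \eqref{separation}, with $q$-subregular gradient and $1/3<q\le1/2$, has the KL exponent $1/(3q)$.
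\end{remark}

\subsection{The case that $g$ is below the threshold}\label{sec3.2}

For $x\in\R^2$ with $\|x\|>1$, write $x=(1+1/\sigma)(\cos\vartheta,\sin\vartheta)$ and set
\begin{equation}\label{hat}
 \psi(x):=\sigma+2\sin(\vartheta-\sigma),\qquad\varphi(x):=e^{-\psi(x)}.
\end{equation}
Put $\varphi:=0$ on the closed unit disc. We work on $\Omega:=\{x\mid\|x\|<1+1/\sigma_0\}$, with $\sigma_0\ge3$ large. Outside the disc we have $\|D^k\psi\|\lesssim\sigma^{2k}$ for $k\ge1$, so every positive power of $\varphi$ is $C^\infty$ on $\Omega$. The vector field $X:=\partial_\sigma+\partial_\vartheta$ satisfies
\begin{equation}\label{field}
 \|X\|\le2\quad\text{and}\quad X\psi=1,\qquad\text{hence}\qquad\|\nabla\psi\|\ge1/2.
\end{equation}
By Lemma \ref{spiral} of the Appendix, slightly perturbed gradient sequences of $\varphi$ cluster at every point of the unit circle. The task is to place true critical points close enough to such a sequence to obtain the error bound, without stopping the sequence. We start with $h=0$.

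\begin{proposition}\label{third}
There is a $C^\infty$ function on $\Omega\times\R$ whose gradient is $1/3$-subregular at every critical point, and for which the gradient method with any small constant step has a bounded nonconvergent sequence.
\end{proposition}
\begin{proof}
Let $\delta:=\varphi^{1/3}$ and $f(x,y):=\delta^3-3\delta y^2-2y^3$. Then
\begin{equation}\label{cubic}
 \partial_yf=-6y(y+\delta),\qquad\nabla_xf=3(\delta-y)(y+\delta)\nabla\delta.
\end{equation}
All points $(x,-\delta(x))$ are critical. By \eqref{field}, $\|\nabla\delta\|\ge\delta/6$. So for bounded $y$,
\[
 \|\nabla f\|\gtrsim|y+\delta|\big(|y|+\delta|\delta-y|\big)\gtrsim|y+\delta|^3,
\]
as one sees by treating $|y|\ge\delta/2$ and $|y|<\delta/2$ separately. Finally, $\nabla f(x,0)=(\nabla\varphi(x),0)$, so Lemma \ref{spiral} applies on the plane $y=0$.
\end{proof}

Below, $s_2(1/2):=+\infty$. We fix a $C^\infty$ function $\xi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and has support in $(-1,1)$. We also use the piecewise quadratic function
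\begin{equation}\label{mfun}
 m(\eta,A):=\int_0^\eta\max\{|\eta'|,A\}\,d\eta'.
\end{equation}
Its gradient $\big(\max\{|\eta|,A\},\ {\rm sgn}(\eta)\min\{|\eta|,\max\{A,0\}\}\big)$ is Lipschitz.

\begin{theorem}\label{sharp}
Let $1/2\le q<1$. There is a function $f=g+h$ on $\Omega\times\R^5$ such that:
\begin{itemize}
\item[(i)] $g$ is of class $C^s$ for every $s<s_2(q)$, and $h$ is convex and semialgebraic with Lipschitz gradient;
\item[(ii)] $\nabla f$ is $q$-subregular at every critical point;
\item[(iii)] for every small constant step and every initial point in a nonempty open set, the gradient method generates a bounded descent sequence whose cluster points form a circle.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\delta:=\varphi^q$ and, for $\|x\|>1$, $r:=\varphi^{2q-1}$. Then $\delta^2=\varphi r$, and $\varphi/\delta=\delta/r=\varphi^{1-q}$ is exponentially small in $\sigma$. We build a valley on which $f=\varphi$, flanked by patches of critical points at distance of order $\delta$. The patches alternate between the two sides of the valley, each at a lower level than the last.

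\medskip\noindent
{\bf Step 1: oscillating data.} Define $t=t(\psi)$ by $t(0)=0$ and $d\psi/dt=r/40$, and regard $\varphi,\delta,r$ as functions of $t\ge0$. Since $dr/dt=-(2q-1)r^2/40$, every derivative of $\psi$ in $t$ is bounded. The function $\Phi:=\varphi+16\delta^2$ satisfies $|\Phi'|\le\frac{33}{40}\delta^2$, and $\delta^2$ changes by a factor of at most $e^{1/20}$ on a unit interval. Hence
\[
 A(t):=-\cos\pi t,\qquad
 B_\pm(t):=\sum_{j\ge1:\,(-1)^j=\pm1}\xi(t-j)\,\frac{\Phi(j)-\Phi(t)}{\delta^2(t)}
\]
take values in $[-1,1]$ and have bounded derivatives of every order. For $t\ge1$, which covers all values that occur on $\Omega$, the construction gives
\begin{equation}\label{const}
 (\Phi+\delta^2B_\pm)'(t)=0\quad\text{whenever }\pm A(t)\le0.
\end{equation}
Let $a(x):=\delta\,(1,A,B_+,B_-)\in\R^4$, evaluated at $t=t(\psi(x))$, and let $a:=0$ on the unit disc. The chain rule gives
\begin{equation}\label{abound}
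 \|D^ka\|\lesssim\delta\,(\sigma^2/r)^k\qquad(k\ge0).
\end{equation}
In particular $\|Da\|\lesssim\sigma^2\varphi^{1-q}\to0$ as $\sigma\to\infty$, and $a$ is Lipschitz.

\medskip\noindent
{\bf Step 2: the function $h$.} Let $\chi$ be an even, piecewise polynomial, twice continuously differentiable function that equals $1$ on $[0,1]$, decreases on $[1,2]$ and vanishes beyond $2$. Set
\[
 G(A,B,y):=\chi(y-4)\big[16+B+m(y-4,A)-y^2\big].
\]
Let $|A|,|B|\le1$. Then $|m(y-4,A)|\le5/2$ for $y\in[2,6]$. So the bracket is positive on $[2,3]$ and negative on $[5,6]$, and its product with $\chi'(y-4)$ is nonnegative. Consequently
\begin{equation}\label{monotone}
 \partial_y\big(y^2+G(A,B,y)\big)\ge\min\big\{1,\max\{|y-4|,A\}\big\}\qquad\forall y\ge2.
\end{equation}
For $\alpha=\alpha_0(1,A,B_+,B_-)\in\R^4$ with $\alpha_0>0$, define
\[
 H(\alpha,y):=\alpha_0^2\,\chi(A)\chi(B_+)\chi(B_-)\big[G(A,B_+,y/\alpha_0)+G(-A,B_-,-y/\alpha_0)\big],
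\]
and let $H:=0$ for $\alpha_0\le0$. This function is semialgebraic, positively homogeneous of degree two, and supported in the cone $\{2\alpha_0\le|y|\le6\alpha_0,\ \|\alpha\|_\infty\le2\alpha_0\}$. Its gradient is locally Lipschitz away from the origin. By homogeneity it is globally Lipschitz, say with constant $K\ge1$.

Define the sup-convolution (cf.\ \cite{Lasry86})
\[
 h(w,y):=\max_{\alpha\in\R^4}\big\{H(\alpha,y)-K\|w-\alpha\|^2\big\}.
\]
The maximizer $\alpha=\alpha(w,y)$ is the unique solution of the first equation below, and it is Lipschitz in $(w,y)$:
\begin{equation}\label{alpha}
 w=\alpha-\tfrac1{2K}\nabla_\alpha H(\alpha,y),\qquad\nabla h(w,y)=\nabla H(\alpha,y).
\end{equation}
So $h$ is semialgebraic, positively homogeneous of degree two, and has a Lipschitz gradient. Moving a multiple of $\|(w,y)\|^2$ from $g$ to $h$ makes $h$ convex without changing $f$. We keep the present splitting in the proof.

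\medskip\noindent
{\bf Step 3: the function $g$.} For $\|x\|>1$ let
\[
 \Theta(x,w):=\xi\Big(\frac{\|w\|}{2r}\Big)\big(\|a(x)\|^2-2\langle w,a(x)\rangle\big),
\]
and let $\Theta:=0$ for $\|x\|\le1$. Set $g(x,w,y):=\varphi(x)+y^2+K\|w\|^2+K\Theta(x,w)$.

The function $\ell:=r/\sigma^2$, extended by zero to the unit disc, is Lipschitz. Let $2<s<s_2(q)$. Then $\delta r=\varphi^{3q-1}\lesssim\ell^s$, and \eqref{abound} gives
\[
 \|D^k\Theta\|\lesssim\delta r\,\ell^{-k}\lesssim\ell^{s-k}\qquad(k\ge0).
\]
So the derivatives of order at most $k_0:=\lceil s\rceil-1$ extend by zero. To see that $D^{k_0}\Theta$ is $(s-k_0)$-H\"older, take two points. If their distance is at most a small multiple of the larger value of $\ell$, use the bound for $k=k_0+1$ on the segment between them. Otherwise use the bound for $k=k_0$ at each point. This proves (i).

\medskip\noindent
{\bf Step 4: critical points.} For $\|x\|\le1$, the point $(x,0,0)$ is critical. For $\|x\|>1$ and $\|w\|<r$ we have $f=\varphi+y^2+K\|w-a\|^2+h$. By \eqref{alpha},
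\begin{equation}\label{grad}
\begin{gathered}
 \nabla_wf=2K(\alpha-a),\qquad\partial_yf=2y+\partial_yH(\alpha,y),\\
 \nabla_xf=\nabla\varphi+Da^{\mathbb T}\big(\nabla_\alpha H(\alpha,y)-2K(\alpha-a)\big).
\end{gathered}
\end{equation}
Introduce a reduced function and a Lipschitz lifting:
\[
 F(x,y):=\varphi+y^2+H(a(x),y),\qquad
 \Lambda(x,y):=\big(x,\ a(x)-\tfrac1{2K}\nabla_\alpha H(a(x),y),\ y\big).
\]
At $\Lambda(x,y)$ we have $\alpha=a(x)$. So by \eqref{grad}, $\Lambda$ maps critical points of $F$ with $|y|\le4\delta$ to critical points of $f$, provided $\sigma_0$ is large. Near $y=\pm4\delta$,
\[
 F=\Phi+\delta^2B_\pm+\delta^2m(\pm y/\delta-4,\pm A).
\]
By \eqref{mfun} and \eqref{const}, $\Lambda(x,\pm4\delta(x))\in\crit f$ whenever $\pm A\le0$ at $x$. In particular, above every $x\in\Omega$ there is a critical point with $\|(w,y)\|\lesssim\delta(x)$.

\medskip\noindent
{\bf Step 5: subregularity.} Let $p=(x,w,y)$ be close to a given critical point, so that $\epsilon:=\|\nabla f(p)\|$ is small. The gradient of $y^2+K\|w\|^2+h$ equals $(2K\alpha,\,2y+\partial_yH(\alpha,y))$. Since $\nabla H(0,y)=0$, it vanishes only at $(w,y)=0$. By homogeneity its norm is at least a positive multiple of $\|(w,y)\|$. As $\|\nabla_w\Theta\|\lesssim\delta$, this and Step 4 give
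\[
 \|(w,y)\|\lesssim\epsilon+\delta\quad\text{and}\quad\dist(p,\crit f)\lesssim\epsilon+\varphi^q.
\]
Fix a small $c\in(0,1)$. If $\epsilon\ge c\varphi$, the last bound is $O(\epsilon^q)$, as required.

Now assume $\epsilon<c\varphi$. Then $\|x\|>1$ and $\|w\|\lesssim\delta$, so $\|w\|<r$ for large $\sigma_0$. From \eqref{alpha} and \eqref{grad},
\[
 \|\alpha-a\|\lesssim\epsilon,\qquad\|p-\Lambda(x,y)\|\lesssim\epsilon,\qquad\|\nabla F(x,y)\|\lesssim\epsilon.
\]
If $|y|\le2\delta$, then $\|\nabla_xF\|=\|\nabla\varphi\|\ge\varphi/2$, which is impossible for small $c$. The cases $y>2\delta$ and $y<-2\delta$ are symmetric, so let $y>2\delta$. Since $\epsilon<c\delta$, \eqref{monotone} gives
\[
 |y-4\delta|\lesssim\epsilon\quad\text{and}\quad A\lesssim\epsilon/\delta.
\]
Thus $t(\psi(x))$ is within $O(\epsilon/\delta)$ of the set $\{A\le0\}$. By \eqref{field}, flowing along $X$ or $-X$ for a time $O(r\epsilon/\delta)$ leads to a point $x'$ where $A\le0$. Moreover,
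\[
 \|x'-x\|\lesssim r\epsilon/\delta=\varphi^{q-1}\epsilon\le\epsilon^q.
\]
In particular $x'\in\Omega$, as $\epsilon$ is small. The critical point $\Lambda(x',4\delta(x'))$ is within $O(\epsilon^q)$ of $p$, because $\Lambda$ and $\delta$ are Lipschitz. This proves (ii).

\medskip\noindent
{\bf Step 6: nonconvergence.} For large $\psi_1$, consider the bounded open set
\[
 U:=\big\{(x,w,y)\mid\|x\|>1,\ \psi(x)>\psi_1,\ \|w-a(x)\|<\varphi(x),\ |y|<\varphi(x)\big\}.
\]
On $U$ we have $\|w\|<r$ and $|y|<2w_0$. So $\nabla H(w,y)=0$, $\alpha=w$, and $f=\varphi+y^2+K\|\zeta\|^2$ with $\zeta:=w-a(x)$. A gradient step of size $\lambda<1/(2K)$ reads
\[
 x^+=x+\lambda\varphi\,(\nabla\psi+e),\qquad y^+=(1-2\lambda)y,\qquad
 \zeta^+=(1-2K\lambda)\zeta+a(x)-a(x^+),
\]
where $\|e\|\le2K\|Da\|\le1/4$. By Lemma \ref{spiral} and \eqref{abound},
\[
 \psi(x^+)>\psi(x),\qquad\varphi(x^+)=(1-o(1)\lambda)\varphi(x),\qquad\|a(x^+)-a(x)\|=o(1)\lambda\varphi(x),
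\]
where $o(1)\to0$ as $\psi_1\to\infty$, uniformly in $\lambda$. Hence $U$ is invariant. By Lemma \ref{spiral}, the cluster set of every orbit in $U$ is $\{(x,0,0)\mid\|x\|=1\}$. Since $\nabla f$ is Lipschitz on the convex hull of $U$, these orbits are descent sequences for small $\lambda$.
\end{proof}

Subregularity of one order implies subregularity of every smaller order. So Theorem \ref{sharp} with $q=1/2$ covers all $q\le1/2$, and Proposition \ref{third} covers all $q\le1/3$.

\section{Application of main result}\label{sec4}

We first apply Theorem \ref{main} to two functions that do not have the KL property. For $j\ge2$ let $x_j:=2^{-j}$, $b_j:=2^{-j^2}$, $l_j:=2^{-j^3}$ and $\Gamma_j:=(x_j-l_j,x_j+l_j)$. Define
\[
 a_\pm(x):=\sum_{j\ge2}b_j\,\xi\big(2^{j+2}(x-x_j)\big)\big(l_j\pm(x-x_j)\big)\qquad(x\in\R).
\]
These functions are $C^\infty$. The cutoffs have disjoint supports, and the $j$th equals $1$ on $\Gamma_j$. Outside $\bigcup_j\Gamma_j$, both $\min\{a_+,a_-\}$ and $a_+a_-$ are nonpositive. Note that $b_j\gtrsim l_j^\eta$ for each fixed $\eta>0$. In both examples, $\epsilon$ denotes $\|\nabla f\|$ at a point near the origin.

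\begin{example}
Let $E(w):=w_1w_2/(w_1+w_2)$ if $w_1,w_2>0$, and let $E(w):=0$ otherwise. With $a:=(a_+,a_-)$, consider
\[
 f(x,w,y):=\phi(x)+\|w-a(x)\|^2+m(y,E(w)),\qquad
 \phi(x):=\int_0^x\sum_{j\ge2}e^{-1/l_j}\xi\Big(\frac{x'-x_j}{l_j}\Big)dx'.
\]
The first two terms are $C^\infty$. The last term $h$ is semialgebraic. Its gradient is Lipschitz, since $\|\nabla E\|\lesssim1$ and $\|\nabla^2E\|\lesssim1/\|w\|$ on the open quadrant, and $\nabla_wh$ is $\nabla E$ times a Lipschitz factor of modulus $\min\{|y|,E\}$.

For $x\notin\bigcup_j\Gamma_j$, the point $(x,a(x),0)$ is critical with value $\phi(x)$, and $\phi(x)>0$ for $x>0$. So \eqref{separation} and the KL property fail at the origin.

On the other hand, $\partial_yf=\max\{|y|,E(w)\}$ and $\|\nabla_wh\|\lesssim|y|$. Hence $|y|$, $\|w-a(x)\|$ and $E(a(x))$ are all $O(\epsilon)$. If $x\in\Gamma_j$ is at distance $d$ from the boundary of $\Gamma_j$, then $E(a(x))\ge b_jd/2\gtrsim d^{1+\eta}$. So $\nabla f$ is $q$-subregular at the origin for every $q<1$, and Theorem \ref{main} applies with every $\theta\in(1/2,1)$.
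\end{example}

\begin{example}
Let $a:=a_+a_-$, and consider the $C^\infty$ function
\[
 f(x,y_1,y_2):=y_1\big(y_2^2-y_1^2/3+a(x)\big).
\]
The critical points $(x_j,b_jl_j,0)$ tend to the origin and have values $\frac23(b_jl_j)^3>0$. Again \eqref{separation} and the KL property fail.

With $\zeta:=y_1+iy_2$, we have $\|\nabla_yf\|=|\zeta^2-a|$ and $\partial_xf=y_1a'$. The square root $\zeta_0$ of $a(x)$ nearest to $\zeta$ satisfies $|\zeta-\zeta_0|^2\le\epsilon$ and $|\zeta-\zeta_0||\zeta_0|\le\epsilon$. If $a(x)\le0$, then $(x,\zeta_0)$ is critical. Otherwise $x=x_j+l_j\cos\tau$ and $\zeta_0=b_jl_j\sin\tau$ for some $j$ and $\tau$. The points of this ellipse with $\tau\in\frac\pi2\mathbb{Z}$ are critical, so
\[
 d:=\dist((x,\zeta_0),\crit f)\lesssim l_j|\sin\tau\cos\tau|.
\]
From $|\zeta_0a'|\le\epsilon+\epsilon|a'|/|\zeta_0|$ we get $\min\{\zeta_0^2,|\zeta_0a'|\}\le2\epsilon$. Here $\zeta_0^2=b_j^2l_j^2\sin^2\tau$ and $|\zeta_0a'|=2b_j^3l_j^2|\sin\tau\cos\tau|$. Therefore $\epsilon\gtrsim b_j^3d^2\gtrsim d^{2+3\eta}$. So $\nabla f$ is $q$-subregular at the origin for every $q<1/2$, and Theorem \ref{main} applies with every $\theta\in(2/3,1)$.
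\end{example}

The last example shows that the rates are attained, already by semialgebraic functions.

\begin{example}
For a rational $p>1$, let $f(x,y):=2|x|^py-y^2$ for $y\ge0$ and $f:=+\infty$ otherwise. This function is semiconvex near the origin, and all points $(x,0)$ are critical. For $y>0$ near the origin,
\[
 \|\nabla f\|\gtrsim\big||x|^p-y\big|+y|x|^{p-1}\gtrsim y^{2-1/p}.
\]
So $\partial f$ is $q$-subregular with $q=p/(2p-1)$. Let $x^k>0$ be a gradient sequence of $x^{2p}$ with a small step and a small initial point. Then $(x^k,(x^k)^p)$ is a descent sequence of $f$, and $x^k$ has exact order $k^{-1/(2p-2)}$. This is the rate of Theorem \ref{main} for $\beta=2$, and every rational $q\in(1/2,1)$ arises in this way.

For $\beta=3$, take $f=\delta^3-3\delta y^2-2y^3$ with $\delta=x^p$ and an integer $p\ge1$. By \eqref{cubic}, $\|\nabla f\|\gtrsim|y+\delta|^{3-1/p}$ near the origin, so we may take $q=p/(3p-1)$. Gradient sequences on the half-line $\{x>0,\ y=0\}$ have exact order $k^{-1/(3p-2)}$, which is again the rate of the theorem.
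\end{example}

\section{Conclusions}

For the sum of a smooth function and a definable function satisfying Assumption \ref{assump}, H\"older subregularity relative to the critical set yields the finite length and the rates of the KL theory, even where the KL property is false. For $C^\infty$ functions $g$, convergence is guaranteed exactly when $q>1/2$ in the structured case, and exactly when $q>1/3$ in the smooth case. In the structured case with $1/2<q<1$, the sharp smoothness threshold is $(3q-1)/(2q-1)$. We have not decided the borderline case $s=s_2(q)$, nor whether $s_3(q)$ is the optimal threshold when $h=0$.

\bigskip\noindent
{\bf Appendix}

\begin{alemma}\label{radii}
Let $\gamma>1$ be rational. Let $S_t^\pi\subseteq[-M,M]^d$ be a definable family with parameters $\pi$ and $t>0$. Let $T^\pi$ be the set of $t>0$ with $t^{\gamma-1}\le1/2$ for which some $u\in S_t^\pi$ satisfies
\[
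 \|u-u'\|>t^{\gamma-1}/2\qquad\forall u'\in S^\pi_{t-t^\gamma}.
\]
Then there is $N$, independent of $\pi$, such that $T^\pi$ is covered by $N$ intervals $[l,2l]$ with $l>0$.
\end{alemma}
\begin{proof}
By (D1) and (D3), the family $T^\pi$ is definable, and such a point $u=u(\pi,t)$ can be chosen definably. By (D2), there is $N_0$ such that all sets $T^\pi$ and $\{t\in T^\pi\mid u_j(\pi,t)>b\}$, with $b\in\R$ and $1\le j\le d$, have at most $N_0$ components.

Fix $\pi$ and an interval $[t_*,t_0]\subseteq T^\pi$. The sequence $t_{i+1}:=t_i-t_i^\gamma$ decreases to zero. Let $J$ be the last index with $t_J\ge t_*$, so that $t_J\le2t_*$. For each $b$, there are at most $2N_0$ indices $i<J$ for which exactly one of $u_j(\pi,t_i)$ and $u_j(\pi,t_{i+1})$ exceeds $b$. Integrating over $b\in[-M,M]$ and summing over $j$ gives
\[
 \sum_{i<J}\|u(\pi,t_i)-u(\pi,t_{i+1})\|\le4dMN_0.
\]
By the choice of $u$, the $i$th term exceeds $t_i^{\gamma-1}/2\ge\frac14\log(t_i/t_{i+1})$. Hence
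\[
 \log(t_0/t_*)\le16dMN_0+\log2.
\]
So each of the at most $N_0$ components of $T^\pi$ is covered by a bounded number of intervals $[l,2l]$.
\end{proof}

\begin{alemma}\label{spiral}
Let $\psi,\varphi$ be as in \eqref{hat}. There is $\psi_0$ such that the following holds for all $\lambda\in(0,1]$. If $\psi(x)\ge\psi_0$, $\|e\|\le1/4$ and $x^+=x+\lambda\varphi(x)(\nabla\psi(x)+e)$, then
\[
 \|x^+-x\|\lesssim\lambda\sigma^2\varphi(x)\quad\text{and}\quad
 \lambda\varphi(x)/10\le\psi(x^+)-\psi(x)\lesssim\lambda\sigma^4\varphi(x).
\]
The cluster set of any infinite sequence of such steps, with fixed $\lambda$, is the unit circle.
\end{alemma}
\begin{proof}
The first bound follows from $\|\nabla\psi\|\lesssim\sigma^2$. Since $\varphi$ is exponentially small in $\sigma$, the segment $[x,x^+]$ stays outside the unit disc, and $\sigma$ changes along it by $o(1)$ as $\sigma\to\infty$. Taylor's formula gives
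\[
 \psi(x^+)-\psi(x)=\lambda\varphi\big(\langle\nabla\psi,\nabla\psi+e\rangle+O(\sigma^8\varphi)\big).
\]
The inner product is $O(\sigma^4)$, and it is at least $1/8$ by \eqref{field}. This gives the other two bounds. Along an infinite sequence they force $\psi\to\infty$, and hence $\sigma\to\infty$.

Lift $\vartheta$ continuously along the segments and put $\omega:=\vartheta-\sigma$. We have $\nabla\psi=\nabla\sigma+2\cos\omega\,\nabla\omega$, $\|\nabla\sigma\|=\sigma^2$, $\|\nabla\vartheta\|\le1$ and $\nabla\sigma\perp\nabla\vartheta$. Therefore
\[
 \omega(x^+)-\omega(x)=\lambda\varphi\big((2\cos\omega-1)\sigma^4+O(\sigma^2)\big).
\]
These increments tend to zero. Eventually they are positive near $2\pi\mathbb{Z}$ and negative near $\pi+2\pi\mathbb{Z}$, so $\omega$ stays bounded. Thus $\vartheta=\sigma+\omega\to\infty$ with increments tending to zero, while $\|x\|\to1$. Every point of the unit circle is therefore a cluster point.
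\end{proof}

\end{document}
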